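# A regularization algorithm for common solutions without inverse strong monotonicity: paramonotone mappings and sharp step size conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tian and Jiao proved that a viscosity algorithm converges strongly to a common solution of a generalized equilibrium problem, a fixed point problem and two monotone inclusions, provided that its three explicitly evaluated mappings are inverse-strongly monotone. We keep the algorithm and the existence of a common solution, and weaken the assumption on these mappings. Let the viscosity weights be $(n+1)^{-a}$ with $0<a\le1$, let all steps be $(n+1)^{-b}$ with $b\ge0$, and use no relaxation term. For mappings satisfying a Hölder version of inverse strong monotonicity with exponent $\nu\in(0,1)$, strong convergence holds for all problems in Hilbert spaces if and only if $2b<a<2b/(1-\nu)$. When the implicit steps come from convex functions, hemicontinuity, linear growth and joint paramonotonicity suffice, and the exact range is $b<a<2b$. Both convergence theorems are proved for more general parameters. Finally, among the classes of continuous monotone mappings on $\mathbb R^d$ that contain zero, the paramonotone mappings form the largest one for which the parameters can always be chosen to give convergence to a common solution.

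**MSC:** 47H05; 47H09; 47J25; 65J15

**Keywords:** iterative regularization; generalized equilibrium problem; fixed point; maximal monotone operator; paramonotone mapping; Hölder continuous gradient; variational inequality

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C$ is a nonempty closed convex subset of $H$, and $P_C$ is the metric projection onto $C$. The following kinds of mappings will appear. In each definition, $x$ and $y$ range over $C$.

- $f:C\to C$ is a $k$-contraction, $0<k<1$, if $\|f(x)-f(y)\|\le k\|x-y\|$. A mapping satisfying this inequality with $k=1$ is nonexpansive.
- $A:C\to H$ is monotone if $\langle Ax-Ay,x-y\rangle\ge0$.
- $A$ is *of class $\nu$*, $0<\nu\le1$, if $\langle Ax-Ay,x-y\rangle\ge c\|Ax-Ay\|^{1+1/\nu}$ for some $c>0$. For $\nu=1$, $A$ is called $c$-inverse-strongly monotone.
- $A$ is hemicontinuous if it is weakly continuous on line segments. It has linear growth if $\|Ax\|\le L(1+\|x\|)$ for some $L$.
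- $A$ is paramonotone [2] if it is monotone and $\langle Ax-Ay,x-y\rangle=0$ implies $Ax=Ay$.
- $A_1,A_2,A_3$ are *jointly paramonotone* if they are monotone and the three equalities $\langle A_ix-A_iy,x-y\rangle=0$ together imply $A_ix=A_iy$ for $i=1,2,3$.

Mappings of class $\nu$ are continuous and paramonotone. They include the $\nu$-Hölder gradients of convex functions on $H$ (see Theorem 4.2). Three paramonotone mappings are jointly paramonotone, but the converse fails. For example, if $Q$ is the rotation of $\mathbb R^2$ by $\pi/2$, then $Q$, $Q+\operatorname{diag}(1,0)$ and $Q+\operatorname{diag}(0,1)$ are jointly paramonotone, and none of them is paramonotone.

Let $T,A,B:C\to H$ be monotone. The first problem we consider is the generalized equilibrium problem, with solution set
$$\mathrm{GEP}(F,T)=\{x\in C: F(x,y)+\langle Tx,y-x\rangle\ge0,\ \forall y\in C\}.$$
The bifunction $F:C\times C\to\mathbb R$ satisfies the usual conditions [3]:

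(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$ for $z\in C$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

The second problem is to find a common fixed point of nonexpansive mappings $S_1,S_2,\ldots:C\to C$. Given weights $0<\omega_j\le l<1$, the associated $W$-mappings [4] are defined by
$$U_{n,n+1}=I,\qquad U_{n,j}=\omega_jS_jU_{n,j+1}+(1-\omega_j)I\quad(j=n,\dots,1),\qquad W_n=U_{n,1}.$$

The third problem is to find zeros of $A+N$ and $B+M$, where $N$ and $M$ are maximal monotone operators with domains in $C$. We write $J^N_r=(I+rN)^{-1}$ for the resolvent. The set of common solutions is
$$\Omega=\mathrm{GEP}(F,T)\cap\bigcap_{j=1}^\infty\mathrm{Fix}(S_j)\cap(A+N)^{-1}0\cap(B+M)^{-1}0 .$$

We refer to $F,N,M,\{S_j\},\{\omega_j\}$, a $k$-contraction $f$ and a point $x_1\in C$ as the *data*. The data are *admissible* if $\Omega\ne\emptyset$. They are *variational* if
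$$F(x,y)=g_1(y)-g_1(x),\qquad N=\partial g_2,\qquad M=\partial g_3,$$
where the $g_i$ are proper lower semicontinuous convex functions with $\operatorname{dom}g_1=C$ and $\operatorname{dom}g_2,\operatorname{dom}g_3\subset C$. Taking each $g_i$ to be the indicator function $\iota_C$ gives three classical variational inequalities.

Tian and Jiao [1] studied the algorithm
$$\begin{cases}
u_n\in C,\quad F(u_n,y)+\langle Tx_n,y-u_n\rangle+\frac1{\lambda_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\
y_n=J^N_{r_n}(u_n-r_nAu_n),\qquad z_n=J^M_{s_n}(y_n-s_nBy_n),\\
x_{n+1}=\alpha_nf(y_n)+\beta_nW_nz_n+\gamma_nx_n.
\end{cases}\tag{1.1}$$
Here the *parameters* satisfy $\lambda_n,r_n,s_n>0$, $\alpha_n\in(0,1)$, $\beta_n,\gamma_n\ge0$ and $\alpha_n+\beta_n+\gamma_n=1$. Their Theorem 3.1 gives $x_n\to q=P_\Omega f(q)$ when $T,A,B$ are inverse-strongly monotone. Each step must stay in a compact subinterval of $(0,2c)$, where $c$ is the corresponding constant, and its increments must tend to zero. They also require $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $0<\liminf\gamma_n\le\limsup\gamma_n<1$.

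Weaker conditions on the parameters are known for related schemes. Aoyama and Kohsaka [5] treat viscosity iterations for sequences of quasi-nonexpansive mappings. Sulaver [6] allows the step $r_n$ of an equilibrium resolvent to vanish, with the sharp conditions $\alpha_n=o(r_n^2)$ for monotone bifunctions and $\alpha_n=o(r_n)$ for convex potentials. See [7] for weaker conditions on $W$-mappings. The convergence proofs in [5] and [6] rest on steps that do not increase the distance to a solution. Without inverse strong monotonicity, the forward steps of (1.1) can increase this distance for every step size.

Monotone Lipschitz mappings can be handled by changing the algorithm and evaluating each mapping twice [8, 9]. With one evaluation, iterative regularization solves a single monotone problem [10, 11], and incremental methods solve the problem for a *sum* of operators [12, 13]. A zero of the sum need not be a common zero, even when common zeros exist. Direct methods for one paramonotone variational inequality and for nonsmooth convex minimization are studied in [14] and [15].

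The present paper determines how far inverse strong monotonicity can be weakened when (1.1) is left unchanged.

- Theorem 3.1 covers all admissible data and contains the theorem of [1]. It applies when $\alpha_n$ is small compared with the squared steps and dominates the expansion caused by the forward steps.
- Theorem 3.2 covers variational data and hemicontinuous monotone mappings of linear growth. Under its parameter conditions, joint paramonotonicity is sufficient, and it is necessary unless $C$ lies in a closed hyperplane.
- Theorem 3.3 identifies paramonotonicity as the exact limit for classes of continuous monotone mappings on $\mathbb R^d$ containing zero, when the parameters may depend on the problem.
- Theorem 3.4 shows that the step size conditions are exact for the regular schedules specified there, including power schedules.

The upper thresholds $r_n^2$ and $r_n$, and the two examples showing that they are needed, come from [6]. Treating Hölder continuity as Lipschitz continuity up to an additive error is an idea from convex optimization [16]. The averaging argument in Theorem 3.2 is in the spirit of [13].

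Section 2 collects lemmas. Section 3 contains the main results, Section 4 gives special cases, and Section 5 concludes.

## 2 Preliminaries

The letter $K$ denotes positive constants that do not depend on $n$ and may change from line to line. We use the condition
$$\alpha_n\to0,\qquad\sum_{n=1}^\infty\alpha_n=\infty,\qquad\limsup_{n\to\infty}\gamma_n<1,\tag{P}$$
which implies $\liminf\beta_n>0$. We begin with two known facts.

**Lemma 2.1** [17] *Under* (A1)-(A4), *define $N_Fx=\{z\in H:F(x,y)\ge\langle z,y-x\rangle,\ \forall y\in C\}$ for $x\in C$, and $N_Fx=\emptyset$ otherwise. Then $N_F$ is maximal monotone.*

**Lemma 2.2** [4, 18] *Suppose that the $S_j$ have a common fixed point. Then $W_n$ converges, uniformly on bounded subsets of $C$, to a nonexpansive mapping $W:C\to C$ with $\mathrm{Fix}(W)=\bigcap_j\mathrm{Fix}(S_j)$.*

We have $W_n=(1-\omega_1)I+\omega_1S_1U_{n,2}$, where $S_1U_{n,2}$ is nonexpansive and fixes every $p\in\mathrm{Fix}(W)$. Since $(1-\omega_1)/\omega_1\ge1-l$, it follows that
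$$\|W_nz-p\|^2\le\|z-p\|^2-(1-l)\|z-W_nz\|^2,\qquad z\in C.\tag{2.1}$$

To treat the three stages of (1.1) together, write
$$(A_1,A_2,A_3)=(T,A,B),\qquad(N_1,N_2,N_3)=(N_F,N,M),\qquad(r_{1,n},r_{2,n},r_{3,n})=(\lambda_n,r_n,s_n),$$
$$(x_n^0,x_n^1,x_n^2,x_n^3)=(x_n,u_n,y_n,z_n),\qquad e_{i,n}=x_n^{i-1}-x_n^i,\qquad \rho_n^2=\sum_{i=1}^3\|e_{i,n}\|^2 .$$
Then $\mathrm{GEP}(F,T)=(A_1+N_1)^{-1}0$, and (1.1) gives
$$e_{i,n}/r_{i,n}-A_ix_n^{i-1}\in N_ix_n^i,\qquad i=1,2,3.\tag{2.2}$$
For variational data, $N_i=\partial g_i$ for all three indices.

**Lemma 2.3** *Let $A_1,A_2,A_3$ be hemicontinuous and jointly paramonotone, and let $p\in\Omega$. A point $x\in\mathrm{Fix}(W)$ belongs to $\Omega$ if and only if, for $i=1,2,3$,*
$$-A_ip\in N_ix\qquad\text{and}\qquad\langle A_iv-A_ip,v-x\rangle\ge0,\quad\forall v\in C.\tag{2.3}$$
*In particular, $\Omega$ is closed and convex.*

*Proof* If $x\in\Omega$, monotonicity of $N_i$ gives $\langle A_ix-A_ip,x-p\rangle\le0$ for each $i$. Hence $A_ix=A_ip$ for each $i$, and (2.3) follows.

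Conversely, put $v=(1-t)x+tp$ in (2.3), divide by $t$ and let $t\downarrow0$. We again obtain $\langle A_ix-A_ip,x-p\rangle\le0$ for each $i$. Thus $-A_ix=-A_ip\in N_ix$. Finally, each condition in (2.3) defines a closed convex set. □

Under these hypotheses the contraction $P_\Omega f$ has a unique fixed point, which we always denote by $q$. It is the unique point of $\Omega$ satisfying
$$\langle f(q)-q,x-q\rangle\le0,\qquad\forall x\in\Omega.\tag{2.4}$$

**Lemma 2.4** *Let $v\in C$, $v_i^*\in(A_i+N_i)v$ and $w_{i,n}=A_ix_n^{i-1}-A_iv$. Then*
$$\|z_n-v\|^2\le\|x_n-v\|^2-\rho_n^2+2\sum_{i=1}^3r_{i,n}\bigl(\langle w_{i,n},e_{i,n}\rangle-\langle w_{i,n},x_n^{i-1}-v\rangle-\langle v_i^*,x_n^i-v\rangle\bigr).$$

*Proof* Expanding the square gives
$$\|x_n^i-v\|^2=\|x_n^{i-1}-v\|^2-\|e_{i,n}\|^2-2\langle e_{i,n},x_n^i-v\rangle.\tag{2.5}$$
By (2.2) and $v_i^*-A_iv\in N_iv$, we have $\langle e_{i,n},x_n^i-v\rangle\ge r_{i,n}\langle w_{i,n}+v_i^*,x_n^i-v\rangle$. Substitute $x_n^i=x_n^{i-1}-e_{i,n}$ in the term containing $w_{i,n}$, and sum over $i$. □

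Next we measure the expansion of the forward steps. For $\theta\in(0,1)$, a nonempty set $C_0\subset C$ and $h_1,h_2,h_3>0$, define the *defect* $E_\theta(h_1,h_2,h_3;C_0)\in[0,\infty]$ as the supremum, over $p,v_1,v_2,v_3\in C_0$, of
$$\sum_{i=1}^3\bigl(h_i^2\|A_iv_i-A_ip\|^2-2\theta h_i\langle A_iv_i-A_ip,v_i-p\rangle\bigr)-\frac{1-\theta}4\bigl(\|v_1-v_2\|^2+\|v_2-v_3\|^2\bigr).\tag{2.6}$$

**Lemma 2.5**

(1) *If $A_i$ is $c_i$-inverse-strongly monotone and $h_i\le2\theta c_i$, the $i$th summand in* (2.6) *is nonpositive.*

(2) *If $A_i$ is of class $\nu<1$ and $\theta=1/2$, the $i$th summand is at most $Kh_i^{2/(1-\nu)}$, where $K$ depends only on $A_i$ and $\nu$.*

(3) *If $A_1,A_2,A_3$ are continuous and jointly paramonotone and $C_0$ is compact, then $E_{1/2}(h,h,h;C_0)=o(h^2)$ as $h\downarrow0$.*

*Proof* Part (1) is immediate.

For (2), put $t=\|A_iv_i-A_ip\|$. The summand is at most $h_i^2t^2-ch_it^{1+1/\nu}$. This is positive only if $t<(h_i/c)^{\nu/(1-\nu)}$, and then it is at most $h_i^2(h_i/c)^{2\nu/(1-\nu)}$.

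For (3), consider the following continuous nonnegative functions on $C_0^4$:
$$\Phi=\sum_i\|A_iv_i-A_ip\|^2,\qquad\Psi=\sum_i\langle A_iv_i-A_ip,v_i-p\rangle+\|v_1-v_2\|^2+\|v_2-v_3\|^2 .$$
By joint paramonotonicity, $\Psi=0$ implies $\Phi=0$. Given $\eta>0$, the function $\Psi$ is therefore bounded away from zero on the compact set $\{\Phi\ge\eta\}$. Hence $\Phi\le\eta+K_\eta\Psi$ for some $K_\eta$. If $hK_\eta\le1$ and $h^2K_\eta\le1/8$, then (2.6) is at most $\eta h^2$. □

For a real sequence $\{b_n\}$, we write $b_n\prec\alpha_n$ if for every $\eta>0$ there is $n_0$ such that
$$\sum_{n\in I}b_n\le\eta\Bigl(1+\sum_{n\in I}\alpha_n\Bigr)\quad\text{for every finite interval of integers }I\subset[n_0,\infty).\tag{2.7}$$
This holds if $b_n=o(\alpha_n)$ or $\sum|b_n|<\infty$, and it is preserved under sums and positive multiples. If $0\le b_n\prec\alpha_n$, then $b_n\to0$. The next lemma is a variant of Xu's lemma [19].

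**Lemma 2.6** *Let $\sum\alpha_n=\infty$, $0<c\le1$ and $D_n\ge0$.*

(1) *If $D_{n+1}\le(1-c\alpha_n)D_n+K\alpha_n+\varepsilon_n(1+D_n)$ for large $n$, where $0\le\varepsilon_n\prec\alpha_n$, then $\{D_n\}$ is bounded.*

(2) *If $D_{n+1}\le(1-c\alpha_n)D_n+b_n$ for large $n$, where $b_n\prec\alpha_n$, then $D_n\to0$.*

*Proof* (1) With $L_n=\log(1+D_n)$, we have
$$L_{n+1}\le L_n+\varepsilon_n-c\alpha_n+\frac{(c+K)\alpha_n}{1+D_n}.$$
The right side is always at most $L_n+\varepsilon_n+K$. It is at most $L_n+\varepsilon_n-c\alpha_n/2$ when $1+D_n>R:=2(c+K)/c$. Choose a large $n_0$ satisfying (2.7) for $\{\varepsilon_n\}$ and $\eta=c/2$. For $n>n_0$, let $j$ be the last index in $[n_0,n)$ with $1+D_j\le R$, or $j=n_0$ if there is none. Then
$$L_n\le L_j+K+\sum_{j\le m<n}\varepsilon_m-\frac c2\sum_{j<m<n}\alpha_m\le\max\{\log R,L_{n_0}\}+K+c.$$

(2) Fix $\delta>0$, and choose a large $n_0$ satisfying (2.7) with $\eta=c\delta/2$. If $D_n>\delta$ for all $n\ge n_0$, summation gives $D_n\to-\infty$, which is impossible. So $D_{j_0}\le\delta$ for some $j_0\ge n_0$. For $n>j_0$, let $j$ be the last index in $[j_0,n)$ with $D_j\le\delta$. Then
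$$D_n\le D_j+\sum_{j\le m<n}b_m-c\delta\sum_{j<m<n}\alpha_m\le\delta+2\eta\le2\delta.\qquad\square$$

A *sequence of windows* is a sequence of finite intervals of integers $I_j$ such that $\min I_j\to\infty$ and the numbers $\sigma_j=\sum_{n\in I_j}\alpha_n$ satisfy $\inf_j\sigma_j>0$. Thus $(1+\sigma_j)/\sigma_j$ is bounded. We write
$$\mathrm{Av}_j(v_n)=\frac1{\sigma_j}\sum_{n\in I_j}\alpha_nv_n .$$
A point $\bar x$ is a *mean limit* of $\{x_n\}$ if $\mathrm{Av}_j(x_n)\rightharpoonup\bar x$ along some sequence of windows. The last lemma reduces strong convergence to the identification of mean limits.

**Lemma 2.7** *Assume* (P) *and the hypotheses of Lemma* 2.3. *Put $D_n=\|x_n-q\|^2$. Suppose that, for large $n$,*
$$\|z_n-q\|^2\le D_n-d_n+\varepsilon_n(1+D_n),\tag{2.8}$$
*where $d_n\ge\mu\rho_n^2$ for some $\mu>0$ and $0\le\varepsilon_n\prec\alpha_n$. Then:*

(1) *The sequences $\{x_n^i\}$ are bounded, and $\sum_{n\in I}d_n\le K(1+\sum_{n\in I}\alpha_n)$ for all intervals $I$ with $\min I$ large.*

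(2) *Along every sequence of windows, $\mathrm{Av}_j(\|x_n^i-x_n\|)\to0$. Every mean limit lies in $\mathrm{Fix}(W)$.*

(3) *If every mean limit lies in $\Omega$, then $x_n\to q$.*

*Proof* (1) Put $\delta_n=d_n+\|z_n-W_nz_n\|^2$. From $\|y_n-x_n\|\le2\rho_n$ and $(kt+s)^2\le kt^2+s^2/(1-k)$, we get
$$\|f(y_n)-f(q)\|^2\le kD_n+Kd_n,\qquad\|f(y_n)-q\|^2\le kD_n+K(d_n+1).\tag{2.9}$$
Apply convexity of the squared norm, (2.1), (2.8) and the second estimate in (2.9). Since $\alpha_n\to0$ and $\liminf\beta_n>0$, there is $\mu'>0$ such that, for large $n$,
$$D_{n+1}\le(1-(1-k)\alpha_n)D_n-\mu'\delta_n+K\alpha_n+\varepsilon_n(1+D_n).$$
By Lemma 2.6(1), $\{D_n\}$ is bounded. By (2.8), so are $\{\rho_n\}$ and hence all $\{x_n^i\}$. Summing the last display gives
$$\sum_{n\in I}\delta_n\le K\Bigl(1+\sum_{n\in I}\alpha_n\Bigr).\tag{2.10}$$

(2) By (2.10), $\mathrm{Av}_j(\delta_n)\le K\max_{n\in I_j}\alpha_n\to0$. The Cauchy-Schwarz inequality shows that the averages of $\rho_n$ and $\|z_n-W_nz_n\|$ tend to zero. The same then holds for $\|x_n^i-x_n\|$ and $\|x_{n+1}-x_n\|$, and, by Lemma 2.2, for $\|z_n-Wz_n\|$.

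Let $\bar x$ be a mean limit. It lies in $C$. Since $I-W$ is monotone, for each $v\in C$,
$$\langle v-Wv,v-z_n\rangle\ge-\|z_n-Wz_n\|\,\|v-z_n\|.$$
Averaging gives $\langle v-Wv,v-\bar x\rangle\ge0$. Take $v=(1-t)\bar x+tW\bar x$, divide by $t$ and let $t\downarrow0$ to obtain $W\bar x=\bar x$.

(3) Write
$$x_{n+1}-q=\bigl[\alpha_n(f(y_n)-f(q))+\beta_n(W_nz_n-q)+\gamma_n(x_n-q)\bigr]+\alpha_n(f(q)-q).$$
Use $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$ and the first estimate in (2.9). As in (1), for large $n$,
$$D_{n+1}\le(1-(1-k)\alpha_n)D_n+K\varepsilon_n+b_n,\qquad b_n=2\alpha_n\langle f(q)-q,x_{n+1}-q\rangle .$$
By Lemma 2.6(2), it suffices to show $b_n\prec\alpha_n$. If this fails, there are $\eta>0$ and intervals $I_j$ with $\min I_j\to\infty$ and $\sum_{I_j}b_n>\eta(1+\sigma_j)$. Since $b_n\le K\alpha_n$, these intervals form a sequence of windows. Along a subsequence, $\mathrm{Av}_j(x_n)$ and $\mathrm{Av}_j(x_{n+1})$ converge weakly to the same mean limit $\bar x\in\Omega$. Then $2\langle f(q)-q,\bar x-q\rangle\ge\eta$, contradicting (2.4). □

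## 3 Main results

**Theorem 3.1** *Let $T,A,B:C\to H$ be hemicontinuous and jointly paramonotone, let the data be admissible, and let $\{x_n\}$ be generated by* (1.1). *Let $C_0\subset C$ contain $q$ and all $x_n,u_n,y_n$; one may always take $C_0=C$. Assume* (P) *and the following conditions:*

(i) $\alpha_n/\lambda_n^2\to0$, $\alpha_n/r_n^2\to0$ *and* $\alpha_n/s_n^2\to0$;

(ii) $E_n:=E_\theta(\lambda_n,r_n,s_n;C_0)\prec\alpha_n$ *for some* $\theta\in(0,1)$.

*Then $\{x_n\}$ converges strongly to $q=P_\Omega f(q)$. If $T,A,B$ are of class $\nu<1$, condition* (ii) *holds whenever $\max\{\lambda_n,r_n,s_n\}^{2/(1-\nu)}\prec\alpha_n$.*

*Proof* The last assertion follows from Lemma 2.5(2). For the convergence, put
$$w_{i,n}=A_ix_n^{i-1}-A_iq,\qquad m_n=\sum_{i=1}^3r_{i,n}\langle w_{i,n},x_n^{i-1}-q\rangle\ge0 .$$

Step 1. We verify (2.8).

The choice $p=q$, $v_i=x_n^{i-1}$ in (2.6) gives
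$$\sum_ir_{i,n}^2\|w_{i,n}\|^2\le2\theta m_n+\frac{1-\theta}4\rho_n^2+E_n.\tag{3.1}$$
Let $\kappa=(1+\theta)/2$. Lemma 2.4 with $v=q$ and $v_i^*=0$, Young's inequality and (3.1) yield
$$\begin{aligned}
\|z_n-q\|^2&\le D_n-(1-\kappa)\rho_n^2-2m_n+\frac1\kappa\sum_ir_{i,n}^2\|w_{i,n}\|^2\\
&\le D_n-\frac{\theta(1-\theta)}{4\kappa}\rho_n^2-\frac{1-\theta}\kappa m_n+\frac{E_n}\kappa .
\end{aligned}$$
Since $1/2<\kappa<1$, we obtain
$$\|z_n-q\|^2\le D_n-d_n+2E_n,\qquad d_n=\frac{\theta(1-\theta)}4(\rho_n^2+m_n).\tag{3.2}$$
So Lemma 2.7 applies.

Step 2. We show that, along every sequence of windows,
$$\mathrm{Av}_j\bigl(\|w_{i,n}\|+\|e_{i,n}\|/r_{i,n}\bigr)\to0,\qquad i=1,2,3.\tag{3.3}$$

By (3.1) and the definition of $d_n$,
$$\alpha_n\Bigl(\|w_{i,n}\|^2+\frac{\|e_{i,n}\|^2}{r_{i,n}^2}\Bigr)\le\frac{\alpha_n}{r_{i,n}^2}(Kd_n+E_n).$$
Sum over $I_j$ and divide by $\sigma_j$. By Lemma 2.7(1) and (ii), the result is at most $K\max_{n\in I_j}\alpha_n/r_{i,n}^2$ for large $j$. This tends to zero by (i), and (3.3) follows from the Cauchy-Schwarz inequality.

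Step 3. We show that every mean limit $\bar x$ lies in $\Omega$.

By Lemma 2.7(2), $\bar x\in\mathrm{Fix}(W)$ and $\mathrm{Av}_j(x_n^i)\rightharpoonup\bar x$ for each $i$. Let $v^*\in N_iv$. By (2.2) and monotonicity of $N_i$,
$$\langle v^*+A_iq,v-x_n^i\rangle\ge\langle e_{i,n}/r_{i,n}-w_{i,n},v-x_n^i\rangle .$$
Averaging and using (3.3), we get $\langle v^*+A_iq,v-\bar x\rangle\ge0$. Maximality of $N_i$ gives $-A_iq\in N_i\bar x$.

Similarly, for $v\in C$, monotonicity of $A_i$ gives
$$\langle A_iv-A_iq,v-x_n^{i-1}\rangle\ge\langle w_{i,n},v-x_n^{i-1}\rangle,$$
and hence $\langle A_iv-A_iq,v-\bar x\rangle\ge0$. Thus $\bar x\in\Omega$ by Lemma 2.3, and Lemma 2.7(3) gives $x_n\to q$. □

For variational data, no quantitative form of paramonotonicity is needed.

**Theorem 3.2** *Let $T,A,B:C\to H$ be monotone and hemicontinuous with linear growth. Assume* (P), *$\beta_n>0$ and $\lambda_n=r_n=s_n$. Put $t_n=\alpha_n/(\beta_nr_n)$, and assume that*

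(i) $t_n\to0$ *and* $|t_{n+1}-t_n|\prec\alpha_n$ *(for instance, $t_n$ decreases to zero);*

(ii) $r_n^2\prec\alpha_n$.

*If $T,A,B$ are jointly paramonotone, then $x_n\to q=P_\Omega f(q)$ strongly for all admissible variational data.*

*Conversely, suppose that they are not jointly paramonotone and that $C$ is not contained in a closed hyperplane. Then there are admissible variational data for which $\{x_n\}$ converges strongly to a point outside $\Omega$.*

*Proof* Step 1. We show that if $v_i^*\in(A_i+N_i)v$ and $v_1^*+v_2^*+v_3^*=0$, then for large $n$
$$\|z_n-v\|^2\le\|x_n-v\|^2-\tfrac12\rho_n^2+Kr_n^2\bigl(1+\|x_n-v\|^2\bigr).\tag{3.4}$$

In Lemma 2.4, linear growth gives $\|w_{i,n}\|\le K(1+\|x_n-v\|+\rho_n)$. Also
$$\Bigl|\sum_i\langle v_i^*,x_n^i-v\rangle\Bigr|=\Bigl|\sum_i\langle v_i^*,x_n^i-x_n\rangle\Bigr|\le K\rho_n .$$
Using monotonicity of the $A_i$, we conclude that
$$\|z_n-v\|^2\le\|x_n-v\|^2-\rho_n^2+Kr_n\rho_n(1+\|x_n-v\|+\rho_n).$$
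Since $r_n\to0$ by (ii), Young's inequality gives (3.4).

In Steps 2 and 3 we assume joint paramonotonicity. Then (3.4) with $v=q$ and $v_i^*=0$ shows that Lemma 2.7 applies. Let $\bar x$ be a mean limit, so that $\bar x\in\mathrm{Fix}(W)$.

Step 2. We show that, for every $v\in\mathrm{Fix}(W)\cap\bigcap_i\operatorname{dom}g_i$,
$$\sum_{i=1}^3\varphi_i(\bar x)\le0,\qquad\text{where }\varphi_i(x)=g_i(x)-g_i(v)+\langle A_iv,x-v\rangle.\tag{3.5}$$

By (2.2), the subgradient inequality and monotonicity of $A_i$,
$$\frac1{r_n}\langle e_{i,n},x_n^i-v\rangle\ge\varphi_i(x_n^i)+\langle A_ix_n^{i-1}-A_iv,x_n^i-v\rangle\ge\varphi_i(x_n^i)-\langle A_ix_n^{i-1}-A_iv,e_{i,n}\rangle .$$
The vectors $A_ix_n^{i-1}$ are bounded, so (2.5) and Young's inequality give
$$\|x_n^i-v\|^2\le\|x_n^{i-1}-v\|^2-2r_n\varphi_i(x_n^i)+Kr_n^2 .$$
Put $V_n=\|x_n-v\|^2$. Summing over $i$ and using (2.1) and convexity, we obtain
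$$V_{n+1}\le V_n-2\beta_nr_n\sum_i\varphi_i(x_n^i)+K(\alpha_n+r_n^2).$$
Multiply by $t_n$ and sum by parts over a window $I_j$ defining $\bar x$. Since $\{V_n\}$ is bounded,
$$2\sum_i\mathrm{Av}_j\bigl(\varphi_i(x_n^i)\bigr)\le\frac K{\sigma_j}\Bigl(t_{\min I_j}+\sum_{n\in I_j}|t_{n+1}-t_n|+\sum_{n\in I_j}t_n(\alpha_n+r_n^2)\Bigr).$$
The right side tends to zero by (i) and (ii). Each $\varphi_i$ is proper, convex and weakly lower semicontinuous, and $\mathrm{Av}_j(x_n^i)\rightharpoonup\bar x$. Jensen's inequality now gives (3.5).

Step 3. We show that $\bar x\in\Omega$.

Taking $v=q$ in (3.5) shows that $\bar x\in\bigcap_i\operatorname{dom}g_i$. We may therefore take $v=(1-t)\bar x+tq$ with $0<t<1$. For this $v$, convexity gives $g_i(\bar x)-g_i(v)\ge t(g_i(\bar x)-g_i(q))$. Divide (3.5) by $t$ and let $t\downarrow0$. By hemicontinuity,
$$\sum_i\bigl[g_i(\bar x)-g_i(q)+\langle A_iq,\bar x-q\rangle\bigr]+\sum_i\langle A_i\bar x-A_iq,\bar x-q\rangle\le0 .$$
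All six terms are nonnegative, because $-A_iq\in\partial g_i(q)$ and $A_i$ is monotone. Hence all of them vanish. The first three show that $\bar x$ minimizes $g_i+\langle A_iq,\cdot\rangle$, that is, $-A_iq\in\partial g_i(\bar x)$. The last three give $A_i\bar x=A_iq$. Thus $\bar x\in\Omega$, and $x_n\to q$ by Lemma 2.7(3).

Step 4. We prove the converse.

There are $p,\hat x\in C$ such that the vectors $a_i=A_i\hat x-A_ip$ are all orthogonal to $\hat x-p$, while $a_{i_0}\ne0$ for some $i_0$. If both $-a_{i_0}\in\partial\iota_C(\hat x)$ and $a_{i_0}\in\partial\iota_C(p)$, then $\langle a_{i_0},\cdot\rangle$ is constant on $C$, which is excluded. After interchanging $p$ and $\hat x$ if necessary, we may assume that $-a_{i_0}\notin\partial\iota_C(\hat x)$.

Let $\Lambda$ be the segment $[p,\hat x]$ and let $L=\sum_i\|a_i\|$. Take all $S_j=I$, $f\equiv\hat x$, and
$$g_{i_0}=\iota_C-\langle A_{i_0}p,\cdot\rangle,\qquad g_i=\iota_C-\langle A_ip,\cdot\rangle+L\operatorname{dist}(\cdot,\Lambda)\quad(i\ne i_0).$$
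Then $p\in\Omega$ and $\hat x\notin\Omega$.

Every vector of norm at most $L$ that is orthogonal to $\hat x-p$ is a subgradient of $L\operatorname{dist}(\cdot,\Lambda)$ at $\hat x$. Hence the vectors $v_{i_0}^*=a_{i_0}$ and $v_i^*=-a_{i_0}/2$ $(i\ne i_0)$ satisfy $v_i^*\in(A_i+\partial g_i)\hat x$, and their sum is zero. By (3.4), for large $n$,
$$\|x_{n+1}-\hat x\|^2\le(1-\alpha_n)\|x_n-\hat x\|^2+Kr_n^2\bigl(1+\|x_n-\hat x\|^2\bigr).$$
The two parts of Lemma 2.6 give $x_n\to\hat x$. □

We now return to arbitrary admissible data and allow the parameters to be chosen freely.

**Theorem 3.3**

(1) *Let $H$ be finite-dimensional, and let $T,A,B$ be continuous and jointly paramonotone. For all admissible data there are parameters satisfying* (P) *such that $x_n\to q$. If $C$ is bounded, they can be chosen independently of the data.*

(2) *Let $C=H$, let $A$ be monotone but not paramonotone, and let $T=B=0$. There are admissible variational data such that, for every choice of the parameters, $\{x_n\}$ is constant and lies outside $\Omega$.*

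*Consequently, let $\mathcal K$ be a class of continuous monotone mappings on $C=\mathbb R^d$ with $0\in\mathcal K$. Parameters giving convergence to a point of $\Omega$ exist for all $T,A,B\in\mathcal K$ and all admissible data if and only if every member of $\mathcal K$ is paramonotone.*

*Proof* (1) Choose $R\ge\max\{2,\|x_1-q\|\}$ such that $k(R+1)+\|f(q)-q\|\le R-1$. Put
$$C_0=\{v\in C:\|v-q\|\le R+1\},\qquad E(h)=E_{1/2}(h,h,h;C_0).$$
By Lemma 2.5(3), $E(h)=o(h^2)$. Choose $h_0\in(0,1/2]$ such that $E(h)\le h^2$ for $h\le h_0$, and $h_0\|A_iv-A_iq\|\le1/3$ for all $v\in C_0$ and all $i$. Set
$$\lambda_n=r_n=s_n,\qquad\alpha_n=r_n^3+r_n\sqrt{E(r_n)},\qquad\gamma_n=0 .$$
Let $r_n=h_0/j$ on the $j$th of consecutive finite blocks of indices, each long enough for its $\alpha_n$ to have sum at least one. Then (P) holds, $\alpha_n/r_n^2\to0$, $E(r_n)\le\alpha_n$ and $E(r_n)=o(\alpha_n)$.

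To apply Theorem 3.1, we show that the iterates stay in $C_0$. Suppose that $\|x_n-q\|\le R$. Resolvents are nonexpansive, so
$$\|x_n^i-q\|\le\|x_n^{i-1}-q\|+r_n\|A_ix_n^{i-1}-A_iq\|.$$
Successively, $\|x_n^i-q\|\le R+i/3$, and thus $x_n^i\in C_0$ for $i=0,1,2,3$. Hence (3.2) holds for this $n$, and $\|f(y_n)-q\|\le R-1$. It follows that
$$\|x_{n+1}-q\|^2\le\alpha_n(R-1)^2+(1-\alpha_n)(R^2+2\alpha_n)\le R^2 .$$
This completes the induction, and Theorem 3.1 applies. If $C$ is bounded, use the same schedule with $C_0=C$. The induction and the second condition on $h_0$ are then unnecessary.

(2) Choose $p,\hat x$ such that $w=A\hat x-Ap$ is nonzero and orthogonal to $\hat x-p$, and let $\Lambda=[p,\hat x]$. Take $F=0$, $N\equiv-Ap$, $M=\partial\iota_\Lambda$, all $S_j=I$, $f\equiv\hat x$ and $x_1=\hat x$. Then $p\in\Omega$ and $\hat x\notin\Omega$. If $x_n=\hat x$, then $u_n=\hat x$, $y_n=\hat x-r_nw$ and $z_n=P_\Lambda y_n=\hat x$. Hence $x_{n+1}=\hat x$. □

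Finally, we show that the relations between $\alpha_n$ and the steps are sharp. By a *power schedule* we mean
$$\alpha_n=(n+1)^{-a},\qquad\lambda_n=r_n=s_n=(n+1)^{-b},\qquad\gamma_n=0,\qquad0<a\le1,\quad b\ge0 .$$

**Theorem 3.4**

(1) *Let $0<\nu<1$. Assume that* (P) *holds, that $\lambda_n=r_n=s_n$ is nonincreasing, and that $\alpha_n/r_n^2$ has a limit in $[0,\infty]$. Then $x_n\to q$ for all $H$ and $C$, all $T,A,B$ of class $\nu$ and all admissible data if and only if*
$$\alpha_n/r_n^2\to0\qquad\text{and}\qquad r_n^{2/(1-\nu)}\prec\alpha_n .$$
*For a power schedule, this means $2b<a<2b/(1-\nu)$.*

(2) *A power schedule gives $x_n\to q$ for all $H$ and $C$, all hemicontinuous jointly paramonotone $T,A,B$ with linear growth and all admissible variational data if and only if $b<a<2b$.*

*Proof* Sufficiency follows from Theorems 3.1 and 3.2. In (2), note that $t_n=(n+1)^{b-a}/(1-\alpha_n)$ decreases to zero when $b<a$.

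For necessity we give examples with $C=H$. In each of them, $F,T,A,B,N,M$ are zero and $S_j=I$ unless specified otherwise.

Step 1. We show that $\alpha_n/r_n^2\to0$ is necessary in (1) and that $b<a$ is necessary in (2), following [6, Examples 5.2 and 5.3].

For (1), let $H=\mathbb R^2$, let $N$ be the rotation by $\pi/2$, let $M=\partial\iota_{\mathbb R\times\{0\}}$, and let $f\equiv x_1=(1,0)$. For (2), let $H=\mathbb R$, $N=I$ and $f\equiv x_1=1$. In both cases $\Omega=\{0\}$, and the first coordinate $\xi_n$ of $x_n$ satisfies
$$\xi_{n+1}-\xi_n=\alpha_n(1-\xi_n)-\beta_n\kappa_n\xi_n,$$
with $\kappa_n=r_n^2/(1+r_n^2)$ and $\kappa_n=r_n/(1+r_n)$, respectively. If the condition in question fails, then $\kappa_n=O(\alpha_n)$. Convergence $\xi_n\to0$ would then give $\xi_{n+1}-\xi_n\ge\alpha_n/2$ for large $n$, which is impossible because $\sum\alpha_n=\infty$.

Step 2. We construct a mapping of class $\nu$.

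Regard $H=\mathbb C\times\mathbb R$ as a real Hilbert space. Let $G(\zeta)=|\zeta|^{\nu-1}\zeta$, with $G(0)=0$, and define
$$A(\zeta,\xi)=\bigl((1+\mathrm i\nu/2)G(\zeta),\,0\bigr).$$
At $\zeta\ne0$ the real derivative of $G$ is symmetric, with eigenvalues $\nu|\zeta|^{\nu-1}$ and $|\zeta|^{\nu-1}$. Let $x,y\in H$ have first components $\zeta+v$ and $\zeta$ with $v\ne0$. Since $|\zeta+tv|\ge|v||t-t_0|$ for some $t_0\in\mathbb R$,
$$m:=\int_0^1|\zeta+tv|^{\nu-1}\,dt\le\frac2\nu|v|^{\nu-1}.$$
Integration along the segment gives $\langle G(\zeta+v)-G(\zeta),v\rangle\ge\nu m|v|^2$ and $|G(\zeta+v)-G(\zeta)|\le m|v|$. Therefore
$$\langle Ax-Ay,x-y\rangle\ge\frac\nu2m|v|^2,\qquad\|Ax-Ay\|\le2m|v|\le\frac4\nu|v|^\nu .$$
Combining these estimates,
$$\langle Ax-Ay,x-y\rangle\ge\frac\nu4\|Ax-Ay\|\,|v|\ge\Bigl(\frac\nu4\|Ax-Ay\|\Bigr)^{1+1/\nu}.$$
So $A$ is of class $\nu$.

Step 3. We show that $r_n^{2/(1-\nu)}\prec\alpha_n$ is necessary in (1).

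Keep this $A$. Let $P$ be the projection onto the closed unit ball, and put $S_1x=x-Px+(0,1)$. Then $S_1$ is nonexpansive,
$$W_nx=x-\omega_1\bigl(Px-(0,1)\bigr),\qquad\Omega=\{(0,\xi):\xi\ge1\}.$$
Take $f\equiv q=(0,2)$ and $x_1=(1,2)$. Write $x_n=(\zeta_n,\xi_n)$. Then $z_n=(\zeta_n',\xi_n)$ with $\zeta_n'=\zeta_n-r_n(1+\mathrm i\nu/2)G(\zeta_n)$.

The mapping $W_n$ never decreases the last coordinate. Hence $\|z_n\|\ge\xi_n\ge2$ for all $n$, and
$$\zeta_{n+1}=\gamma_n\zeta_n+\beta_n\Bigl(1-\frac{\omega_1}{\|z_n\|}\Bigr)\zeta_n',\qquad
\xi_{n+1}=\xi_n-\alpha_n(\xi_n-2)+\frac{\beta_n\omega_1|\zeta_n'|^2}{\|z_n\|(\|z_n\|+\xi_n)}.\tag{3.6}$$
If $\zeta_n\ne0$, the imaginary parts of $\zeta_n'/\zeta_n$ and $\zeta_{n+1}/\zeta_n$ give
$$|\zeta_n'|\ge\frac\nu2r_n|\zeta_n|^\nu,\qquad|\zeta_{n+1}|\ge\frac\nu4\beta_nr_n|\zeta_n|^\nu.\tag{3.7}$$
When $\beta_n=0$, we have $\zeta_{n+1}=(1-\alpha_n)\zeta_n$. Thus $\zeta_n\ne0$ for every $n$.

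Put $\tau_n=|\zeta_n|r_n^{-1/(1-\nu)}$. Since $r_{n+1}\le r_n$ and $\liminf\beta_n>0$, (3.7) gives $\tau_{n+1}\ge c\tau_n^\nu$ for all $n\ge n_0$, with some $c>0$ and some $n_0$. By induction,
$$\tau_n\ge\min\{\tau_{n_0},c^{1/(1-\nu)}\}>0\qquad(n\ge n_0).$$
The first estimate in (3.7) now yields $r_n^{1/(1-\nu)}\le K|\zeta_n'|$ for $n\ge n_0$.

Suppose that $x_n\to q$. Then $\{z_n\}$ is bounded, and (3.6) gives, for large $n$,
$$r_n^{2/(1-\nu)}\le K\bigl(\xi_{n+1}-\xi_n+\alpha_n(\xi_n-2)\bigr).$$
Sum over an interval and use $\xi_n\to2$. This proves $r_n^{2/(1-\nu)}\prec\alpha_n$.

Step 4. We show that $a<2b$ is necessary in (2).

Let $H$ be the complex space $\ell^2$, regarded as a real Hilbert space. Put $(Ax)_j=(1/j+2\mathrm i)x_j$ and $f\equiv0$. The mapping $A$ is bounded, linear and strictly monotone, so it is paramonotone and $\Omega=\{0\}$. We have $x_{n+1}=L_nx_1$, where
$$L_n=\prod_{m=1}^n(1-\alpha_m)(I-r_mA).$$
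Letting $j\to\infty$ in the diagonal entries of $L_n$ gives
$$\|L_n\|^2\ge\prod_{m=1}^n(1-\alpha_m)^2(1+4r_m^2).$$
If $a\ge2b$, then $r_m^2\ge\alpha_m$, and the $m$th factor is at least $1+\alpha_m$ once $\alpha_m\le1/8$. Hence $\|L_n\|\to\infty$. By the uniform boundedness principle, $\{x_n\}$ is unbounded for some $x_1$. □

The two ranges in Theorem 3.4 are disjoint. So no power schedule covers both the data of Theorem 3.1 and the mappings of Theorem 3.2.

## 4 Theorems

The first special case contains [1, Theorem 3.1]. It involves only nonexpansive steps and is of the same type as the results of [5, 6]. We record it for comparison.

**Theorem 4.1** *Let each $A_i$ be $c_i$-inverse-strongly monotone, and let the data be admissible. Assume* (P), *$\limsup_nr_{i,n}<2c_i$ and $\alpha_n/r_{i,n}^2\to0$ for $i=1,2,3$. Then $\{x_n\}$ converges strongly to $q=P_\Omega f(q)$.*

*Proof* Choose $\theta\in(0,1)$ with $r_{i,n}\le2\theta c_i$ for all $i$ and all large $n$. By Lemma 2.5(1), $E_n=0$ for these $n$. Apply Theorem 3.1. □

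The next schedule requires no knowledge of the constants or exponents of the mappings.

**Theorem 4.2** *Let each $A_i$ be of some class $\nu_i\in(0,1]$, and let the data be admissible. Take*
$$\alpha_n=\frac1{n+1},\qquad\lambda_n=r_n=s_n=\sqrt{\frac{\log(n+2)}{n+1}},\qquad\limsup_{n\to\infty}\gamma_n<1 .$$
*Then $\{x_n\}$ converges strongly to $q=P_\Omega f(q)$. This applies in particular when each $A_i$ is the restriction to $C$ of a Hölder continuous gradient of a convex function on $H$.*

*Proof* We have $\alpha_n/r_n^2\to0$, $r_n\to0$ and $\sum r_n^{2/(1-\nu)}<\infty$ for every $\nu\in(0,1)$. Lemma 2.5(1) and (2) give condition (ii) of Theorem 3.1 with $\theta=1/2$ and $C_0=C$.

For the last assertion we recall a standard estimate. Let $\phi$ be convex with $\|\nabla\phi(x)-\nabla\phi(y)\|\le L\|x-y\|^\nu$, and let $w=\nabla\phi(x)-\nabla\phi(y)\ne0$. The convex function $\psi=\phi-\langle\nabla\phi(y),\cdot\rangle$ is minimized at $y$. So for $t>0$,
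$$\langle w,x-y\rangle\ge\psi(x)-\psi(y)\ge\psi(x)-\psi\Bigl(x-\frac{tw}{\|w\|}\Bigr)\ge t\|w\|-\frac{Lt^{1+\nu}}{1+\nu}.$$
The choice $t=(\|w\|/L)^{1/\nu}$ shows that $\nabla\phi$ is of class $\nu$. □

The last special case concerns the problem of [1, Theorem 4.5]. Write
$$\mathrm{VI}(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0,\ \forall y\in C\}.$$

**Theorem 4.3** *Let $T,A,B:C\to H$ be hemicontinuous and jointly paramonotone with linear growth, and suppose that*
$$\Omega=\mathrm{VI}(C,T)\cap\mathrm{VI}(C,A)\cap\mathrm{VI}(C,B)\cap\bigcap_j\mathrm{Fix}(S_j)\ne\emptyset .$$
*Let $x_1\in C$, $r_n=(n+1)^{-2/3}$, and*
$$\begin{cases}
u_n=P_C(x_n-r_nTx_n),\\
y_n=P_C(u_n-r_nAu_n),\\
x_{n+1}=\frac1{n+1}f(y_n)+\frac n{n+1}W_nP_C(y_n-r_nBy_n).
\end{cases}$$
*Then $\{x_n\}$ converges strongly to $q=P_\Omega f(q)$.*

*Proof* Apply Theorem 3.2 with $g_1=g_2=g_3=\iota_C$ and the power schedule $a=1$, $b=2/3$. □

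## 5 Conclusion

The algorithm of Tian and Jiao does not need inverse strong monotonicity. The viscosity term can absorb the expansion of the forward steps while remaining small enough for each problem to be solved separately. For power schedules, this balance has the exact range $2b<a<2b/(1-\nu)$ for mappings of class $\nu<1$ and arbitrary admissible data. The exact range is $b<a<2b$ for hemicontinuous jointly paramonotone mappings of linear growth and variational data. Monotonicity alone is insufficient for every choice of parameters.

Two questions are not settled here. The necessity statements of Theorem 3.4 do not cover irregular step sequences. For general admissible data in infinite dimensions, the defect condition is proved to be sufficient, but we do not characterize the individual triples $T,A,B$ that admit convergent parameters.
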